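# Optimal Sim-to-real Transfer with Memory Logarithmic in the Number of Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies trained by domain randomization adapt to the real world through a recurrent state. Existing theory explains why this state helps, but allows it to hold the entire trajectory. We determine how large it must be. Consider $2^k$ communicating simulators of diameter $D$ whose one-step value predictions have rank $d$. We construct a policy that carries $O(k\log H)$ bits between steps and has sim-to-real gap $\tilde O(\sqrt{DdkH})$ over a long horizon $H$. Both quantities are optimal up to logarithmic factors for $\log_2 d\le k\le d$: in the worst case, unlimited memory does not improve the gap, and $\Omega(k)$ bits are needed for any sublinear gap. Neither bound depends on the number of states or actions. In particular, $d$-dimensional linear mixture MDPs can be learned at the minimax rate $\tilde O(d\sqrt{DH})$ with $\tilde O(d)$ bits, in place of a $d\times d$ covariance matrix. The proof shows that optimal exploration reduces to a sequence of scalar tests whose outcomes the simulators can predict.

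## 1 Introduction

Reinforcement learning agents for physical systems are usually trained in simulation. The parameters of the real system are unknown, so domain randomization varies them during training. The resulting recurrent policy adapts after deployment (Peng et al., 2018; Andrychowicz et al., 2020).

Chen et al. (2022) gave a theory of this method. They model the simulator as a known set of MDPs containing the real one, and bound the sim-to-real gap by exhibiting a history-dependent policy that learns within the episode. Memory is central to their explanation, but its size is unrestricted.

Their two $\sqrt H$ constructions show what is at stake. The first tries $M$ simulators in turn. It remembers little, but its gap grows as $\sqrt M$, which is exponential in the number of physical parameters. The second replaces $M$ by a dimension and a log-covering number, but stores every transition. Even for linear mixture models, the minimax algorithm of Wu et al. (2022) stores $d^2$ numbers to learn $d$ parameters.

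A deployed policy has a fixed hidden state, which raises the question of this paper. *Can a policy transfer optimally while remembering little more than the name of one simulator?* Our contributions are as follows.

- For every simulator class of rank $d$ and entropy $k$, we construct a policy with $O(k\log H)$ bits whose gap has leading term $\tilde O(\sqrt{DdkH})$.
- For linear mixture classes, we attain the minimax rate with $O(d\log^2H)$ bits, assuming only a bounded diameter.
- We prove lower bounds matching both the gap and the memory up to logarithmic factors.
- We show that every set of candidate simulators admits a test that uses a few counters and pays the optimal regret per fraction of candidates removed.

| Policy | Class | Leading term of the gap | Memory |
|---|---|---|---|
| Chen et al., Algorithm 3 | $M$ simulators | $D\sqrt{MH}$ | an index and counters |
| Chen et al., Algorithm 4 | eluder dimension $d_e$, covering number $\mathcal N$ | $D\sqrt{d_eH\log\mathcal N}$ | all transitions |
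| Wu et al. | linear mixture | $d\sqrt{DH}$ | $d^2$ numbers |
| Theorem 1 | rank $d$, entropy $k$ | $\sqrt{DdkH}$ | $\tilde O(k)$ bits |
| Theorem 2 | linear mixture | $d\sqrt{DH}$ | $\tilde O(d)$ bits |

## 2 Related Work

**Sim-to-real and domain randomization.** Hu et al. (2023) extend the framework of Chen et al. to partially observed linear systems. Fujinami et al. (2026) study policy gradients over history-dependent linear controllers. Yamin et al. (2026) and Kutay et al. (2026) give conditions under which a good policy must retain information about a hidden variable. Our main result is in the other direction: it bounds the memory that suffices for the minimax gap.

**Average-reward MDPs with function approximation.** Our statistics use the value targets of Ayoub et al. (2020). The dependence on $D$ comes from a total-variance argument of the kind used by Azar et al. (2017) and Wu et al. (2022). He et al. (2024) treat general function classes without a memory constraint. Learning to meet a prescribed gain is studied by Hajiabolhassan and Ortner (2023). Representing a policy by its mean feature vector is the idea behind the contextual bandit reduction of Hanna et al. (2023). In our setting that vector itself depends on the unknown model.

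**Learning with bounded memory.** A constant number of words suffices for stochastic multi-armed bandits (Liau et al., 2018). Sketching saves space in linear bandits, at a cost that depends on the discarded spectrum (Kuzborskij et al., 2019). In general, learning can require far more memory than the answer occupies (Raz, 2016; Garg et al., 2021).

Steinhardt et al. (2016) showed that statistical query algorithms can run in small memory by recording only surprising answers. Our encoding is theirs, and it is related to the median mechanism of Roth and Roughgarden (2010). Chen and Rakhlin (2025) study query-based decision making. We also use outlier removal (Blum et al., 1998; Dunagan and Vempala, 2004). Our new step is to construct queries that run along a single controlled trajectory and lose only logarithmic factors in the leading regret term.

## 3 Preliminaries

A simulator class $\mathcal U$ is a set of MDPs with common finite state and action spaces, a common reward $R(s,a)\in[0,1]$, and initial state $s_1$. Simulator $\theta$ has transition kernel $P_\theta$. The class is known, and the real environment is an unknown $\theta^*\in\mathcal U$. For one episode of $H\ge2$ steps,

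$$\mathrm{Gap}(\pi,\theta^*)=V^*_{\theta^*}(s_1)-V^\pi_{\theta^*}(s_1).$$

**Assumption 1 (Communicating simulators).** In each simulator, any state can be reached from any other in expected time at most $D$, where $D\ge1$.

We use two standard consequences (Chen et al., 2022, Lemmas 2 and 3). First, each $\theta$ has a gain $\rho_\theta\in[0,1]$, a bias $\lambda_\theta$ with values in $[0,D]$, and a stationary policy $\pi_\theta$ such that

$$\rho_\theta+\lambda_\theta(s)=R(s,\pi_\theta(s))+P_\theta\lambda_\theta(s,\pi_\theta(s)).\tag{1}$$

Second,

$$|V^*_\theta(s_1)-H\rho_\theta|\le D.\tag{2}$$

For $w=(s,a,\lambda)$, with $\lambda$ one of these biases, put $f_\theta(w)=P_\theta\lambda(s,a)$. We write $\rho^*=\rho_{\theta^*}$ and $\ell=\lceil\log_2H\rceil$. The notation $\tilde O$ hides absolute constants and powers of $\ell$.

## 4 Formulation

### 4.1 Policies with Bounded Memory

**Definition 1.** A *$b$-bit policy* has a memory $z_h\in\{0,1\}^b$ with fixed initial value. It chooses $a_h$ from $(z_h,s_h)$ and computes $z_{h+1}$ from $(z_h,s_h,a_h,s_{h+1})$. Both maps may depend on $\mathcal U$, on $h$, and on an independent random seed. The set of these policies is $\Pi_b$.

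The two maps correspond to network weights fitted in simulation, and $z_h$ to the recurrent state. As in the branching-program model of Raz (2016), computation within a step is unrestricted.

### 4.2 Complexity of a Simulator Class

**Definition 2.**

- The class has *entropy* at most $k\ge1$ if some subset of at most $2^k$ simulators approximates every kernel within $H^{-2}$ in the distance $\max_{s,a}\|(P-P')(\cdot|s,a)\|_1$.
- It has *rank* at most $d\ge1$ if there are $\phi(w),v_\theta\in\mathbb R^d$ with $|f_\theta(w)-\langle\phi(w),v_\theta\rangle|\le H^{-3}$ for all $\theta,w$.
- It has *homing number* at most $m$ if there are $m$ stationary policies such that, in each simulator, one of them reaches $s_1$ from every state in expected time at most $D$.

For $M\ge 2$ simulators we may take $k=\log_2M$ and $d,m\le M$. The bound on $m$ holds because one stationary policy minimizes the hitting time of $s_1$ from all states at once. If a reset action is available, then $m=1$.

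## 5 Main Results

Throughout, $c$ is an absolute constant.

### 5.1 General Simulator Class

**Theorem 1.** *Under Assumption 1, let $\mathcal U$ have entropy at most $k$, rank at most $d$ and homing number at most $m$. There is a deterministic policy $\pi$ with $O(k\log H)$ bits such that, for every $\theta^*\in\mathcal U$,*

$$\mathrm{Gap}(\pi,\theta^*)=\tilde O\Big(\sqrt{DdkH}+Dm+k(dD)^c\Big).$$

The memory does not grow with $d$. When $k\ll d$, the policy may lack the room to store even one feature vector.

For an arbitrary class of $M$ simulators, the leading term is $\tilde O(\sqrt{DMH})$. This matches the lower bound of Chen et al. (2022, Theorem 3).

The theorem also covers nonlinear physical parameters. Suppose the kernels are power series in $\theta\in[-1,1]^p$ whose coefficients decay geometrically in the norm of Definition 2. Truncating the series gives $d=O(\log H)^p$, and a grid gives $k=O(p\log H)$, with constants depending on the family. With a reset action, $O(p\log^2H)$ bits therefore give a gap of $\sqrt H(\log H)^{O(p)}$.

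### 5.2 Linear Mixture Simulator Class

The term $Dm$ is the cost of learning to return to $s_1$, and it can be exponential in $k$. It can be removed when the kernels themselves have low dimension.

**Theorem 2.** *Under Assumption 1, suppose the kernels $\{P_\theta\}$ span a linear space of dimension at most $d$. There is a policy $\pi$ with $O(d\log^2H)$ bits such that, for every $\theta^*\in\mathcal U$,*

$$\mathrm{Gap}(\pi,\theta^*)=\tilde O\big(d\sqrt{DH}+(dD)^c\big).$$

No resets, mixing, feature conditioning or convexity of $\mathcal U$ are assumed.

### 5.3 Optimality and Domain Randomization

**Theorem 3.** *The following classes satisfy Assumption 1 and have homing number one. In both parts the gap is averaged over a uniformly random simulator.*

*(a) Let $D\ge4$, $d\ge16$, $\log_2d\le k\le d$ and $H\ge900Ddk$. There are at most $2^k$ simulators, with kernels spanning dimension at most $d$, on which every policy has gap $\Omega(\sqrt{DdkH/\log d})$.*

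*(b) For every integer $k\ge16$ and $H\ge4$, there are $2^k$ simulators of diameter two, with kernels spanning dimension at most $k+1$, on which every policy with at most $k/8-2$ bits has gap $\Omega(H)$.*

Domain randomization with a distribution $\nu$ and $b$ bits maximizes $\mathbb E_{\theta\sim\nu}V^\pi_\theta(s_1)$ over $\Pi_b$.

**Corollary 1.** *Let $b$ and $\Delta$ be the memory and gap bounds of Theorem 1 or 2. For every $\nu$, every such maximizer has $\nu$-average gap at most $\Delta$. If $\mathcal U$ is finite, some $\nu$ has a maximizer whose gap is at most $\Delta$ in every simulator.*

*Proof.* Maximizing average value minimizes average gap, which proves the first claim. The seed can mix the finitely many deterministic members of $\Pi_b$. The second claim follows by taking a saddle point of the finite game between these policies and the simulators. ∎

## 6 Proof Overview

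Our policy runs in *blocks*. Each block starts at $s_1$ and lasts at most $L=\lceil\sqrt{DH/(dk)}\rceil$ steps. A homing routine is called before each block. In this section $\mathcal U$ is finite and $H$ is large; Appendix A reduces to this case.

**Lemma 1 (Homing).** *There is a routine whose expected total running time is at most $\kappa\,\mathbb E[\text{number of calls}]+\Gamma_0$, where $\kappa=O(D\ell)$.*

*(a) In Theorem 1, it is deterministic, uses $O(k+\ell)$ bits, and has $\Gamma_0=O(Dm\ell)$.*

*(b) In Theorem 2, it uses $O(d\ell)$ bits and has $\Gamma_0=(2dD)^{O(1)}$.*

### 6.1 Reducing to a Prescribed Gain

Fix a target $g\in[-1,1]$. The *shortfall* of a routine is $\sum_t(g-R(s_t,a_t))$, summed over its block steps. Its *cost* is its shortfall plus $\kappa$ for each homing call. Unlike regret, cost is observable.

**Lemma 2.** *There is an integer $\Gamma=O(\ell^4\sqrt{DdkH})$ and, for each $g$, a routine with $O(k\ell)$ bits whose cost never exceeds $\Gamma$ during the episode. The routine may quit. If $\rho^*\ge g$, it quits with probability at most $H^{-4}$.*

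A search over $g$ then proves the upper bounds, with one more logarithmic factor.

### 6.2 The Construction of the Tests

The routine keeps a set $V$ of candidate simulators and shrinks it by tests that return one bit.

**Lemma 3 (Splitting).** *For every nonempty $V\subseteq\{\theta:\rho_\theta\ge g\}$, there are a test using $O(\ell)$ bits and disjoint sets $V_0,V_1\subseteq V$ with $|V_0|\ge|V|/8$. If $\theta^*\in V_i$, the test returns $1-i$ with probability at most $H^{-5}$. Moreover, one of the following holds on every trajectory:*

*(i) the cost never exceeds $O(\ell^4dL)\cdot|V_1|/|V|$;*

*(ii) $V_1=\emptyset$, the cost never exceeds $O(\ell^2L)$, and returning $0$ takes at least $H/(dk)$ steps.*

Outcome $0$ removes $V_1$, and outcome $1$ removes $V_0$. Outcome $1$ can occur only $O(k)$ times. The positions of these outcomes, together with the number of tests, determine $V$.

To find a test, we put most of $V$ in isotropic position and follow the optimal policy of one remaining candidate. Different candidates may predict different state distributions for this policy, so their predicted rewards need not have low rank. We distinguish two situations.

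If the candidates disagree about a feature moment, a coarse measurement separates them at cost about $L^{3/4}$, which is negligible. If they agree, isotropy forces the blocks to be long and makes the predicted shortfall nearly linear in the parameter. Then either the policy meets the target, or the predictions have a spread of about $1/\sqrt d$ times their largest size. Measuring this spread gives alternative (i).

## 7 Conclusion

For low-rank simulator classes, the memory needed to learn at the minimax rate is, up to logarithms, the memory needed to name a simulator. Offline knowledge of the class replaces both the replay buffer and the covariance matrix.

The results concern long horizons, and the exponent $c$ in our proof is large. They show what a recurrent policy can represent, not what gradient training will find. Rank can also be much larger than eluder dimension, and we make no claim for the latter. Whether the term $Dm$ in Theorem 1 can be removed remains open.

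## A Additional Preliminaries

**Reduction to a finite class.** If two kernels are within $H^{-2}$, their episode laws under any policy are within $1/(2H)$ in total variation. Their values then differ by at most $1/2$. Replacing $\mathcal U$ by the subset in Definition 2 therefore adds at most one to the gap, and it does not increase the rank or the homing number. We assume from now on that $m\le|\mathcal U|\le2^k$.

**Parameters.** Put

$$K=5\sqrt{d\ell},\qquad N=100dDK,\qquad \alpha=L^{-1/2},\qquad \sigma=8\sqrt{DL}.$$

If $L<N^{40}$, then $H<dkN^{80}=\tilde O(k(dD)^c)$, and any policy satisfies the upper bounds. We therefore assume $L\ge N^{40}$. Since $L^2\le4DH$ and $L\ge4D$, this also gives $H\ge L$.

**Spanners.** Every finite subset of a $q$-dimensional space contains at most $q$ elements that express all its members with coefficients in $[-1,1]$. Such a *spanner* is obtained by choosing a basis of maximum volume (Awerbuch and Kleinberg, 2008).

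## B The Construction of the Tests

Fix $g$ and $V$ as in Lemma 3.

### B.1 Isotropic Position

**Lemma 4.** *There are $V'\subseteq V$ with $|V'|\ge|V|/2$, a dimension $0\le d'\le d$, vectors $u_\theta\in\mathbb R^{d'}$ for $\theta\in V'$, and vectors $\psi(w)\in2^{-4\ell}\mathbb Z^{d'}$ with the following properties. Under the uniform distribution on $V'$, $u_\theta$ has mean zero and identity covariance. If $\bar f$ is the mean of $f_\theta$ on $V'$, then*

$$\|u_\theta\|\le K,\qquad |f_\theta(w)-\bar f(w)-\langle\psi(w),u_\theta\rangle|\le H^{-2}.\tag{3}$$

*Proof.* Change affine coordinates so that the $v_\theta$, $\theta\in V$, have identity covariance on their affine span. In these coordinates, $\|\phi(w)\|$ is the standard deviation of the linear prediction at $w$. Hence $\|\phi(w)\|\le2D$.

Start with $V'=V$. Write $\bar v$ for the mean on $V'$, and put

$$T=H^{-8}I+\frac1{|V|}\sum_{\theta\in V'}(v_\theta-\bar v)(v_\theta-\bar v)^\top.$$

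While some $\theta\in V'$ has $(v_\theta-\bar v)^\top T^{-1}(v_\theta-\bar v)>K^2/2$, delete it and recompute $\bar v$ and $T$. Recentering only decreases $T$, so each deletion multiplies $\det T$ by at most $\exp(-K^2/(2|V|))$. Initially $T=(1+H^{-8})I$, and always $T\succeq H^{-8}I$. The deleted fraction is thus at most $2d\ln(1+H^8)/K^2\le1/2$.

Let $C$ be the covariance on the final $V'$, so that $T\preceq C+H^{-8}I$. On the eigenspaces of $C$ with eigenvalue at least $H^{-8}$, set $u_\theta=C^{-1/2}(v_\theta-\bar v)$ and $\psi=C^{1/2}\phi$. Then $\|u_\theta\|\le K$.

The remaining component of $v_\theta-\bar v$ has norm at most $KH^{-4}$, so it changes a prediction by at most $2DKH^{-4}\le H^{-3}$. Rounding $\psi$ adds at most $H^{-3}$, and the rank approximation adds at most $2H^{-3}$. The total is at most $H^{-2}$. ∎

### B.2 Blocks

Choose any $\theta_0\in V'$, and write $\lambda=\lambda_{\theta_0}$, $f_0=f_{\theta_0}$ and $u_0=u_{\theta_0}$. A block follows $\pi_{\theta_0}$ from $s_1$. Put $w_t=(s_t,a_t,\lambda)$ and $\psi_t=\psi(w_t)$. The block ends after step

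$$\tau=\min\Big\{t:\ t=L\ \text{ or }\ \sum_{i\le t}\|\psi_i\|^2\ge\alpha\Big\}.$$

Set $c_t=1$ for $t<\tau$. Let $c_\tau$ be the largest number in $[0,1]$ with $\sum_{t\le\tau}c_t\|\psi_t\|^2\le\alpha$. Both $c_t$ and the event $\{t\le\tau\}$ are determined before $s_{t+1}$ is drawn. Define

$$G=\frac1\alpha\sum_{t\le\tau}c_t\psi_t\psi_t^\top,\qquad x=\sum_{t\le\tau}c_t\psi_t,\qquad \beta=\frac1\alpha\sum_{t\le\tau}c_t\psi_t\big(\lambda(s_{t+1})-\bar f(w_t)\big),$$

$$Y_t=\sum_{i\le t}c_i\big(f_0(w_i)-\lambda(s_{i+1})\big),\qquad Y=Y_\tau.$$

We have $\operatorname{tr}G\le1$, with equality if $\tau<L$. By Cauchy–Schwarz and (3), for $\theta\in V'$,

$$\sum_tc_t\|\psi_t\|\le L^{1/4},\qquad \sum_tc_t|f_0(w_t)-f_\theta(w_t)|\le3KL^{1/4}.\tag{4}$$

**Lemma 5.** *The shortfall after $t$ steps of a block is at most $Y_t+2D$. For each $\theta\in V'$:*

*(a) $\|\mathbb E_\theta\beta-(\mathbb E_\theta G)u_\theta\|\le N^{-2}$ and $|\mathbb E_\theta Y-\langle\mathbb E_\theta x,u_0-u_\theta\rangle|\le N^{-2}$. Also $\mathbb E_\theta Y\le3KL^{1/4}$.*

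*(b) Every entry of $G$, $x$ and $\beta$ has second moment at most $3D^2\sqrt L$.*

*(c) $\mathbb E_\theta\max_{t\le\tau}Y_t^2\le\sigma^2$.*

*Proof.* By (1) and $g\le\rho_{\theta_0}$, the shortfall is at most $\sum_{i\le t}(f_0(w_i)-\lambda(s_i))$. Shifting the index of $\lambda$ costs at most $D$. Inserting the weight $c_\tau$ costs at most another $D$.

Under $\theta$, the variables $\xi_t=\lambda(s_{t+1})-f_\theta(w_t)$ are martingale differences bounded by $D$.

For (a), replace $\lambda(s_{t+1})$ by its conditional mean and apply (3) and (4). The two errors are at most $H^{-2}L^{3/4}$ and $2H^{-2}L$, both below $N^{-2}$. The last claim is immediate from (4).

For (b), the entries of $G$ are at most one in absolute value, and $\|x\|\le L^{1/4}$. An entry of $\beta$ is the sum of a term bounded by $K+1$ and a martingale with second moment at most $D^2/\alpha$. Its second moment is at most $2(K+1)^2+2D^2\sqrt L\le3D^2\sqrt L$.

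For (c), equation (1) gives $|\lambda(s_t)-f_0(w_t)|\le1$. Telescoping and then using (4),

$$\begin{aligned}
\mathbb E_\theta\sum_{t\le\tau}\xi_t^2&=\mathbb E_\theta\sum_{t\le\tau}\big(\lambda(s_{t+1})^2-f_\theta(w_t)^2\big)\\
&\le D^2+2D\,\mathbb E_\theta\sum_{t\le\tau}|\lambda(s_t)-f_\theta(w_t)|\\
&\le D^2+2D(L+D+3KL^{1/4})\le7DL.
\end{aligned}$$

By (4), $|Y_t|\le\sqrt L+|\sum_{i\le t}c_i\xi_i|$. Doob's inequality now gives $\mathbb E_\theta\max_tY_t^2\le2L+56DL\le\sigma^2$. ∎

### B.3 From a Statistic to a Test

Let $X$ be an entry of $G$, $x$ or $\beta$, or $Y$, or $\mathbf 1\{\tau=L\}$, possibly negated and shifted by a constant. Suppose $V_0,V_1\subseteq V'$ and $\gamma,v,\mu>0$ satisfy

$$\begin{gathered}
\mathbb E_\theta X\le-\gamma\ \text{ and }\ \mathbb E_\theta Y\le\mu\quad\text{on }V_0,\qquad \mathbb E_\theta X\ge\gamma\quad\text{on }V_1,\\
\operatorname{Var}_\theta X\le v\quad\text{on }V_0\cup V_1.
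\end{gathered}\tag{5}$$

Put

$$n=\lceil32v/\gamma^2\rceil,\qquad B=n(2D+\mu)+8\sigma\sqrt n+1.$$

A *run* executes $n$ blocks. If its shortfall ever exceeds $B$, it stops immediately and votes $1$. Otherwise it votes $1$ exactly when the average of $X$ is positive. The *test* returns the majority vote of $O(\ell)$ runs.

**Memory.** The test keeps a constant number of counters and running sums. The sum $\sum\|\psi_t\|^2$ is stored exactly, because $\psi$ lies on a grid. In all our applications, $n$, $B$, $1/\gamma$ and the increments are bounded by $H^{O(1)}$. Thus $O(\ell)$ bits suffice to compute the shortfall within $1$ and the average of $X$ within $\gamma/2$.

**Correctness.** Every block starts at $s_1$. We may therefore sample complete, independent blocks in advance and reveal them as they are executed. By Chebyshev's inequality, the average of $X$ deviates from its mean by $\gamma/2$ or more with probability at most $1/8$. On $V_1$, a run thus votes $1$ with probability at least $7/8$.

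On $V_0$, Kolmogorov's inequality shows that all partial sums of $Y$ across blocks are at most $n\mu+4\sigma\sqrt n$, except with probability $1/16$. By Lemma 5(c) and a union bound, all within-block values $Y_t$ are at most $4\sigma\sqrt n$, except with probability $1/16$. Outside these events, Lemma 5 keeps the shortfall at most $B-1$. Hence a run votes $0$ with probability at least $3/4$. Majority voting reduces both errors to $H^{-5}$.

**Cost.** In any environment, a run has shortfall at most $B+2$ and makes at most $n\le B/(2D)$ homing calls. The cost of the test therefore never exceeds $O(\ell^2B)$.

### B.4 Proof of Lemma 3

Call the entries of $G$, $x$ and $\beta$ *coarse statistics*. There are at most $3d^2$ of them. For each one, take a median of its expectations over $\theta\in V'$.

**Case 1: the candidates disagree on a coarse statistic.** Suppose that, for some coarse statistic, more than an $N^{-3}$ fraction of $V'$ has expectation more than $N^{-2}$ from the median. After a change of sign, at least half of these candidates lie above the median. Let $V_1$ consist of those, and let $V_0$ consist of the candidates at or below the median. Then $|V_0|\ge|V|/4$ and $|V_1|\ge N^{-3}|V|/4$.

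After shifting the statistic, (5) holds with $\gamma=N^{-2}/2$, $v=3D^2\sqrt L$ and $\mu=3KL^{1/4}$. Thus $n=O(N^6\sqrt L)$ and $B=O(N^7L^{3/4})$. Since $L\ge N^{40}$, we have $B=O(LN^{-3})$, which gives alternative (i).

**Consequences of agreement.** Suppose Case 1 fails. Let $V''$ be the set of candidates in $V'$ whose coarse expectations are all within $N^{-2}$ of the medians. It omits at most a $3d^2N^{-3}$ fraction of $V'$.

Write $G_\theta=\mathbb E_\theta G$ and fix $\theta\in V''$. For $\theta'\in V''$, Lemma 5(a) gives

$$\|G_\theta(u_\theta-u_{\theta'})\|\le\|G_\theta u_\theta-G_{\theta'}u_{\theta'}\|+K\|G_\theta-G_{\theta'}\|\le6dKN^{-2}.$$

For the other $\theta'\in V'$, the left side is at most $2K$. By isotropy, its mean square over $\theta'\in V'$ equals $\|G_\theta u_\theta\|^2+\|G_\theta\|_F^2$. Hence

$$(\operatorname{tr}G_\theta)^2\le d\|G_\theta\|_F^2\le d\big(36d^2K^2N^{-4}+12d^2K^2N^{-3}\big)<\tfrac14.$$

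A block that ends early has $\operatorname{tr}G=1$, so

$$\Pr\nolimits_\theta(\tau=L)\ge\tfrac12\qquad(\theta\in V'').\tag{6}$$

Let $\bar x$ be the vector of medians for $x$, and put $r=\|\bar x\|\le2L^{1/4}$. Lemma 5(a) also gives

$$|\mathbb E_\theta Y-\langle\bar x,u_0-u_\theta\rangle|\le(2K\sqrt d+1)N^{-2}\le\frac1{100K}\qquad(\theta\in V'').\tag{7}$$

**Case 2: $r\le D/K$.** Take $V_0=V''$, $V_1=\emptyset$ and $X=\frac14-\mathbf 1\{\tau=L\}$. By (6) and (7), condition (5) holds with $\gamma=1/4$, $v=L/D$ and $\mu=3D$. Then $n=\lceil512L/D\rceil$ and $B=O(L)$.

A run that votes $0$ contains at least $n/8$ blocks of length $L$. It therefore lasts at least $64L^2/D\ge H/(dk)$ steps. This is alternative (ii).

**Case 3: $r>D/K$.** On $V'$, the variable $Z(\theta)=\langle\bar x,u_\theta\rangle/r$ has variance one and is bounded by $K$. Let $Z_0$ be its median. Then

$$1\le\mathbb E(Z-Z_0)^2\le\frac14+\int_{1/2}^{2K}2t\Pr(|Z-Z_0|>t)\,dt.$$

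So some $t\in[1/2,2K]$ has $\Pr(|Z-Z_0|>t)\ge1/(3t^2\ln(4K))$. By symmetry, suppose that at least half of this mass lies above $Z_0$. Set

$$V_0=V''\cap\{Z\le Z_0\},\qquad V_1=V''\cap\{Z>Z_0+t\}.$$

The fraction $3d^2N^{-3}$ omitted from $V''$ is below both $1/4$ and $1/(48K^2\ln(4K))$. Consequently

$$|V_0|\ge\frac{|V|}8,\qquad \frac{|V_1|}{|V|}\ge\frac1{24t^2\ln(4K)}.$$

By (7), the expectations of $Y$ on the two sets are separated by at least $tr/2$. Thus (5) holds for a shift of $\pm Y$, with $\gamma=tr/4$, $v=\sigma^2$ and $\mu=3Kr$. Since $\gamma\le\sigma$, we have $n=O(DL/(tr)^2)$. Using $r>D/K$ and $t\le2K$,

$$B=O\Big(\frac{DLK}{t^2r}+\frac{DL}{tr}\Big)=O\Big(\frac{LK^2}{t^2}\Big)=O(\ell^2dL)\,\frac{|V_1|}{|V|}.$$

This is alternative (i). ∎

## C Omitted Proofs for the Upper Bounds

### C.1 Proof of Lemma 2

Fix in advance one test from Lemma 3 for each pair $(g,V)$. The routine is as follows.

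1. Start with $V=\{\theta:\rho_\theta\ge g\}$.
2. If $V$ is empty, quit. Otherwise run its test.
3. On outcome $i$, remove $V_{1-i}$ from $V$ and return to step 2.

At most $H$ tests finish during the episode. Each removes $\theta^*$ with conditional probability at most $H^{-5}$. This proves the claim about quitting.

Outcome $1$ removes at least an eighth of $V$, so it occurs at most $8k+1$ times. The routine stores the positions of these outcomes, the number of finished tests, and the counters of the current test. These take $O(k\ell)$ bits. Together with $g$, they determine $V$ and the current test.

To bound the cost, divide the tests into three groups.

- There are $O(k)$ tests that return $1$ or remain unfinished. Each costs $O(\ell^4dL)$.
- A test of type (i) that returns $0$ multiplies $|V|$ by $1-|V_1|/|V|$ and leaves it nonempty. The fractions $|V_1|/|V|$ thus sum to at most $\ln|\mathcal U|\le k$.
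- At most $dk$ tests of type (ii) return $0$. Each costs $O(\ell^2L)$.

The total is $O(\ell^4dkL)=O(\ell^4\sqrt{DdkH})$. ∎

### C.2 Proof of Theorems 1 and 2

The policy keeps an upper estimate $\bar\rho$ of the gain and a step size $\delta$, both initially one. Each *stage* starts the routine of Lemma 2 afresh with $g=\bar\rho-\delta$, for at most $\Gamma/\delta$ block steps.

- If the routine quits, set $\bar\rho\leftarrow g$ and double $\delta$.
- If it completes these steps, halve $\delta$.

If a stage with $g\le0$ quits, act arbitrarily from then on. Otherwise $\delta$ remains a power of two in $[1/(2H),1]$, so $(\bar\rho,\delta)$ takes $O(\ell)$ bits. The homing routine keeps its own memory across stages.

Except with probability $O(H^{-3})$, no stage with $g\le\rho^*$ quits. On this event, $e=\bar\rho-\rho^*$ stays nonnegative. Define the *charge* of a stage as $\sum(\rho^*-R(s_t,a_t))$ over its block steps, plus $\kappa$ per homing call. After $t$ block steps, Lemma 2 bounds the charge by $\Gamma+(\delta-e)t$. Consider the potential

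$$\Phi=16\log_2(\delta+e)-\log_2\delta.$$

If the stage quits, then $e>\delta$, so its charge is at most $\Gamma$. The pair $(e,\delta)$ becomes $(e-\delta,2\delta)$, and $\Phi$ falls by one.

If the stage completes, put $y=e/\delta$. Its charge is at most $\Gamma(2-y)$, and $\Phi$ falls by

$$16\log_2\Big(1+\frac1{1+2y}\Big)-1\ \ge\ 2-y.$$

This inequality is immediate for $y\ge3$. For $y<3$ it follows from $16\log_2(8/7)>3$.

Thus each finished stage has charge at most $\Gamma$ times the fall of $\Phi$. Initially $\Phi\le16$, and always $\Phi\ge15\log_2\delta\ge-15(\ell+1)$. The unfinished stage has charge at most $2\Gamma$. The total charge is therefore $O(\ell\Gamma)$. On the exceptional event it is at most $H+\kappa(H+1)=O(H^2)$.

Each homing step adds at most one to $H\rho^*-\sum_hR(s_h,a_h)$. By Lemma 1, the charges cover these steps in expectation, up to $\Gamma_0$. With (2),

$$\mathrm{Gap}(\pi,\theta^*)\le O(\ell\Gamma)+\Gamma_0+D+O(1).$$

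Lemma 1(a) and Appendix A now give Theorem 1.

For Theorem 2, the kernels lie in the unit ball of a normed space of dimension at most $d$. A maximal $H^{-2}$-separated subset has at most $(1+2H^2)^d$ members, so we may take $k=O(d\ell)$. The rank is at most $d$, because $f_\theta$ is linear in $P_\theta$. Apply Lemma 1(b). ∎

## D Proof of Lemma 1

An *attempt* follows a policy for $n=\lceil2D\rceil$ steps and stops early on reaching $s_1$. A policy with expected hitting time at most $D$ succeeds with probability at least $1/2$.

### D.1 General Simulator Class

Keep a pointer into the list of $m$ homing policies. Make attempts with the current policy, and advance the pointer cyclically after $3\ell$ consecutive failures within a call.

The pointer passes a policy that is valid for $\theta^*$ with probability at most $H2^{-3\ell}\le H^{-2}$. Otherwise, each group of at most $3\ell$ attempts ends a call or causes one of at most $m$ advances. The total time is then at most $3\ell n(\text{number of calls}+m)$. This proves (a).

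### D.2 Linear Mixture Simulator Class

Choose a spanner $P_1,\dots,P_d$ of the kernels, and write $P_\theta=\sum_jv_{\theta,j}P_j$ with $v_\theta\in[-1,1]^d$. The routine keeps a point $\bar v$ in the convex hull of the $v_\theta$. This point defines a transition kernel $\bar P$, with expectation $\bar{\mathbb E}$.

For each $(s,a)$, choose a spanner $\phi_1,\dots,\phi_d$ of the vectors $(P_jW(s,a))_{j\le d}$, where $W$ ranges over the $\pm1$-valued functions on states. Let $W_1,\dots,W_d$ be the corresponding functions, padding with zeros if necessary. Define

$$e(s,a)=\|(\bar P-P_{\theta^*})(\cdot|s,a)\|_1,\qquad q(s,a)=\sum_i\langle\phi_i,\bar v-v_{\theta^*}\rangle^2.$$

The spanner property gives $e^2/d\le q\le de^2\le2de$. For sums over one attempt, Cauchy–Schwarz then gives, under either kernel,

$$\mathbb E\sum q\ge\frac{(\mathbb E\sum e)^2}{nd}.\tag{8}$$

By stepwise coupling, the laws of an attempt under $\bar P$ and $P_{\theta^*}$ are within $\frac12\mathbb E\sum e$ in total variation, again under either kernel.

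**Choice of an attempt.** Let $\pi^+$ be a time-dependent Markov policy maximizing the success probability under $\bar P$. For the homing policy of each simulator, compute the matrix $\bar{\mathbb E}\sum_t\sum_i\phi_i\phi_i^\top$ for an attempt from the current state. Select at most $d^2$ of these policies whose matrices form a spanner. Follow $\pi^+$ with probability $1/2$, and otherwise follow a uniformly chosen selected policy.

We claim that, for some $\epsilon=(2dD)^{-O(1)}$, every attempt has in the real environment

$$\Pr(\text{success})\ge\tfrac1{16}\qquad\text{or}\qquad\mathbb E_{\theta^*}\sum q\ge\epsilon,\tag{9}$$

conditionally on the past.

Suppose first that $\pi^+$ succeeds with probability at least $1/4$ under $\bar P$. Then either its real success probability is at least $1/8$, or coupling gives $\mathbb E_{\theta^*}\sum e\ge1/4$. In both cases (9) follows, using (8) in the second.

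Otherwise, the homing policy of $\theta^*$ succeeds with probability at least $1/2$ in reality and less than $1/4$ under $\bar P$. It therefore has $\bar{\mathbb E}\sum e\ge1/2$, and hence $\bar{\mathbb E}\sum q\ge1/(4nd)$. This last expectation is linear in the matrix above. So some selected policy has $\bar{\mathbb E}\sum q\ge1/(4nd^3)$, and hence $\bar{\mathbb E}\sum e\ge1/(8nd^4)$.

Since $\sum e\le2n$, coupling gives $\bar{\mathbb E}\sum e\le(n+1)\mathbb E_{\theta^*}\sum e$. This policy is chosen with probability at least $1/(2d^2)$, so (8) proves (9).

**Update.** During an attempt, accumulate

$$J=\sum_t\sum_i\phi_i\big(\langle\phi_i,\bar v\rangle-W_i(s_{t+1})\big),$$

where $\phi_i,W_i$ are those of $(s_t,a_t)$. Then $\|J\|\le J_0=2nd^{3/2}$ and $\mathbb E_{\theta^*}\langle J,\bar v-v_{\theta^*}\rangle=\mathbb E_{\theta^*}\sum q$. After the attempt, project $\bar v-\eta J$ onto the convex hull, with $\eta=\epsilon/(2J_0^2)$.

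Store $J$ on a grid and $\bar v$ on a net of the hull, both of precision $(2dD)^{-O(1)}$. Choose the precision so that rounding increases $\|\bar v-v_{\theta^*}\|^2$ by at most $\eta^2J_0^2$. Including the index of the current policy, the routine uses $O(d\ell)$ bits.

The conditional expected change in $\|\bar v-v_{\theta^*}\|^2$ is at most $-2\eta\,\mathbb E_{\theta^*}\sum q+\eta\epsilon$, and its initial value is at most $4d$. Among attempts begun during the episode, let $N_1$ count those satisfying the first alternative of (9), and let $N_2$ count the rest. For the analysis, complete the last attempt. Summing the expected changes gives

$$\mathbb EN_2\le\mathbb EN_1+\frac{4d}{\eta\epsilon}.$$

Each call has at most one success, so $\mathbb EN_1\le16\,\mathbb E[\text{number of calls}]$. The expected total time is therefore at most $32n\,\mathbb E[\text{number of calls}]+(2dD)^{O(1)}$. This proves (b). ∎

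## E Lower Bounds

### E.1 Proof of Theorem 3(a)

We use the two-state construction of Jaksch et al. (2010) with a product action space, as in Wu et al. (2022). Let

$$j=\min\{\lfloor k/\log_2d\rfloor,\lfloor d/16\rfloor\},\qquad q=\lfloor d/j\rfloor,\qquad \epsilon=\frac1{16}\sqrt{\frac q{DH}}.$$

Then $q\ge16$, $q^j\le2^k$, $j\epsilon\le1/D$, and $j^2q=\Omega(dk/\log d)$.

The states are $0$ and $1$, the reward equals the state, and $s_1=0$. Actions and simulators are indexed by $[q]^j$. State $1$ moves to $0$ with probability $1/D$. State $0$ moves to $1$ with probability $1/D+\epsilon\sum_i\mathbf 1\{a_i=\theta_i\}$. The diameter is at most $D$, any policy is a homing policy, and the kernels span dimension at most $jq\le d$.

Here $\lambda(1)-\lambda(0)=1/(2/D+j\epsilon)\ge D/3$. Let $T$ count the visits to state $0$, and let $T_i$ count those with $a_i=\theta_i$. Summing the Bellman losses and using (2),

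$$\mathrm{Gap}(\pi,\theta)\ge\frac{\epsilon D}3\sum_i\mathbb E_\theta[T-T_i]-D.$$

By induction, the chain is in state $0$ with probability at least $1/3$ at every step. Hence $\mathbb E_\theta T\ge H/3$.

Fix the other coordinates of $\theta$, and let $\mathbb E'$ refer to the MDP with the $i$-th summand removed. The KL divergence from its episode law to that of $\theta$ is at most $2D\epsilon^2\mathbb E'T_i$. The average of $\mathbb E'T_i$ over $\theta_i$ is at most $H/q$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_\theta T_i$ is at most

$$H/q+H\sqrt{D\epsilon^2H/q}\le H/8.$$

The average gap is thus at least $j\sqrt{qDH}/240-D$. Since $H\ge900Dj^2q$, the first term is at least $2D$, which proves the claim. ∎

### E.2 Proof of Theorem 3(b)

Let $\theta\in\{\pm1\}^k$. There are $k$ context states, one of which is $s_1$, and two outcome states $o\in\{0,1\}$.

At context $i$, the agent answers $\pm1$ and receives no reward. It moves to outcome $1$ if the answer is $\theta_i$, and to outcome $0$ otherwise. At outcome $o$, it may draw a uniform context for reward $(1+o)/2$, or jump to a chosen context for reward $o/2$. The diameter is two, jumping gives a common homing policy, and the kernels are affine in $\theta$.

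The optimal policy always draws and answers correctly. Each jump loses $1/2$, as does each wrong answer before the last step.

Fix the seed and a step at which the agent is in an outcome state. The memory and the outcome take at most $2^{b+1}$ joint values. Each value determines whether the agent draws and, if so, its next answer for every context. By Hoeffding's inequality, the fraction of $\theta$ within Hamming distance $k/4$ of any of these answer vectors is at most $2^{b+1}e^{-k/8}\le1/2$.

For every other $\theta$, the agent either jumps or answers wrongly with probability at least $1/4$. The average loss is therefore at least $1/16$ in each of the $\lfloor H/2\rfloor-1$ complete rounds. ∎
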